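# Best-Action Path-length Bounds for Adversarial Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm for adversarial linear bandits whose regret against an action $u$ depends on the losses only through $P_T(u)=\sum_t\langle \ell_t-\ell_{t-1},u\rangle^2$, the squared path-length of that action's own loss. For $N$ actions in $\mathbb R^d$, an oblivious adversary, and a known bound $P_T(u)\le P$, the expected regret is
$$\tilde{\mathcal O}\Big(\sqrt{dP\ln N}+\sqrt{d\min\{N,d^2\}}\,\ln N\Big).$$
For any compact action set it is $\tilde{\mathcal O}(d\sqrt P+d^{5/2})$. This strengthens the best-arm variance and path-length bounds of Wei and Luo (2018) and extends them from arms to general action sets. The first term is optimal up to logarithmic factors. For polynomially many actions we prove that the second is too: with $d^2$ actions, regret $\tilde\Omega(d^{3/2})$ is unavoidable even if the best action has zero loss in every round.

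The algorithm runs exponential weights on convex envelopes of the cumulative loss. This lets it absorb nonconvex correction terms while keeping its distributions log-concave.

## 1 Introduction

In the adversarial linear bandit problem, a learner repeatedly chooses an action from a set $\mathcal X\subset\mathbb R^d$ and sees only the value of an unknown linear loss at that action. The $K$-armed bandit (Auer et al., 2002) is the case where $\mathcal X$ is the standard basis of $\mathbb R^K$. With $N$ actions, regret $\mathcal O(\sqrt{dT\ln N})$ is achievable over $T$ rounds (Bubeck et al., 2012).

Wei and Luo (2018) showed that for $K$ arms, $T$ can be replaced by a quantity involving the best arm alone. Their general theorem bounds the regret by the errors of a sequence of predictions on that arm. From it they derived the bounds $\tilde{\mathcal O}(\sqrt{KQ_T(u)}+K)$ and $\tilde{\mathcal O}(K\sqrt{V_T(u)}+K)$, where $Q_T(u)$ is the variance and $V_T(u)$ the first-order path-length of the best arm $u$. Throughout, a tilde hides factors polylogarithmic in $d$ and $T$, but not in $N$.

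They listed three open directions: a better dependence on $K$, second-order path-lengths, and linear bandits. The later work we know of advances these by measuring how the *whole loss vector* moves. Such measures are of order $T$ as soon as one irrelevant action is noisy.

We address all three directions while keeping the dependence on the best action alone. Let $\Lambda=\min\{\ln N,d\}$ and $D=\min\{N,d^2\}$. Our results are as follows (see also Table 1).

- For any predictions $m_t$, the regret is controlled by $\sum_t\langle\ell_t-m_t,u\rangle^2$, the error in the single direction $u$. (Section 3)
- Our main result is regret $\tilde{\mathcal O}(\sqrt{d\Lambda P}+\Lambda\sqrt{dD})$ against every $u$ with $P_T(u)\le P$, although $\ell_{t-1}$ is never observed. Since $P_T(u)\le\min\{2V_T(u),\,4Q_T(u)+1\}$, this implies both best-arm bounds above and improves the leading term of the second by at least $\sqrt K$. (Section 4)
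- For polynomially many actions the minimax regret is $\tilde\Theta(\sqrt{dP}+\sqrt{dD})$. The cost of a perfectly stable best action thus grows from $d$ for $d$ actions to $d^{3/2}$ for $d^2$ actions. We also show that knowledge of $P$ cannot be dropped. (Section 5)

**Table 1.** Leading terms of regret bounds, up to logarithms. Here $\|\cdot\|$ is a norm with $\|\ell\|\ge\max_{b\in\mathcal X}|\langle\ell,b\rangle|$.

| Reference | Actions | Leading term | Best action only? |
|---|---|---|---|
| Wei and Luo (2018) | $K$ arms | $\sqrt{KQ_T(u)}$ or $K\sqrt{V_T(u)}$ | yes |
| Bubeck et al. (2019) | $K$ arms | $\sqrt{K\sum_t\Vert\ell_t-\ell_{t-1}\Vert}$ | no |
| Zhang (2026) | $K$ arms | $\sqrt{K\sum_t\Vert\ell_t-\ell_{t-1}\Vert^2}$ | no |
| Bubeck et al. (2019) | convex | $d^2\sqrt{\sum_t\Vert\ell_t-\ell_{t-1}\Vert}$ | no |
| Ito et al. (2020) | general | $d\sqrt{\min_{m}\sum_t\Vert\ell_t-m\Vert^2}$ | no |
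| **Corollary 8** | general | $\sqrt{d\Lambda P_T(u)}$ | yes |

Three ingredients lead to the upper bounds.

- A bound that depends only on the comparator requires a correction term. Here the correction is quadratic in the action and its estimates are not convex. We exponentiate the convex envelope of the cumulative loss, so the resulting density is always log-concave.
- We average the usual loss estimator conditionally on the action played. Concentration of log-concave measures then reduces its squared norm from the dimension to about $\ln N$.
- Consecutive actions share a round, which a biased coin assigns to one of them. An exact identity turns the effect of the coin into a quadratic correction, which sums to at most $P_T(u)+1$ at $u$, and a negative term that pays for estimation.

**Related work.** Optimistic updates are due to Chiang et al. (2012) and Rakhlin and Sridharan (2013). We take the use of correction terms from Steinhardt and Liang (2014) and Wei and Luo (2018). The latter also treat semi-bandit feedback, with errors summed over the coordinates of the best action. That bound is incomparable with ours, which uses only the total loss.

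Bubeck et al. (2019) introduced the ideas of favoring the previous action according to its loss and of using that loss as a baseline. Zhang (2026) obtained squared path-length for $K$ arms by expanding this bias exactly, and also gave a parameter-free version. Section 4 builds on both papers. Yu et al. (2026) obtained gradient-variation bounds with one-point feedback on hyper-rectangles.

Ito et al. (2020) used log-concavity and truncation in continuous exponential weights to bound regret by the errors at the *learner's* actions. Lifting actions to second moments appears in Zimmert and Lattimore (2022). Our way of combining two potentials is dual to adding two regularizers, as in Bubeck et al. (2018). Interleaving copies of an algorithm to handle delay goes back to Weinberger and Ordentlich (2002).

## 2 Problem Setup and Algorithm Overview

The action set $\mathcal X\subset\mathbb R^d$ has $N\ge2$ elements and is finite except in Corollary 8. The horizon $T\ge2$ is known. An oblivious adversary fixes $\ell_1,\dots,\ell_T\in\mathbb R^d$ with $\ell_t(b)\triangleq\langle\ell_t,b\rangle\in[-1,1]$ for all $b\in\mathcal X$. In round $t$ the learner plays $a_t\in\mathcal X$ and observes $\ell_t(a_t)$. The regret against $u\in\mathcal X$ is
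$$\mathrm{Reg}_T(u)=\sum_{t=1}^T\big(\ell_t(a_t)-\ell_t(u)\big).$$

**Notation.** With $\ell_0=0$, let
$$P_T(u)=\sum_{t=1}^T(\ell_t(u)-\ell_{t-1}(u))^2,\quad V_T(u)=\sum_{t=1}^T|\ell_t(u)-\ell_{t-1}(u)|,\quad Q_T(u)=\min_{\mu\in\mathbb R}\sum_{t=1}^T(\ell_t(u)-\mu)^2 .$$
We treat functions on $\mathcal X$ as vectors in $\mathbb R^{\mathcal X}$, and $\Delta_{\mathcal X}$ is the set of distributions on $\mathcal X$.

For $j\in\{1,2\}$, let $\mathcal A_j\subseteq\mathbb R^{\mathcal X}$ consist of the restrictions to $\mathcal X$ of polynomials of degree at most $j$. Put $n_j=\dim\mathcal A_j-1$, so that $1\le n_1\le d$ and $1\le n_2\le 2D$. Fix $\phi_j:\mathcal X\to\mathbb R^{n_j}$ whose coordinates, together with the constant $1$, form a basis of $\mathcal A_j$. Then $\Omega_j=\mathrm{conv}(\phi_j(\mathcal X))$ has nonempty interior. For $w\in\Delta_{\mathcal X}$ write $\phi_j(w)=\sum_bw_b\phi_j(b)$.

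Finally, with $C_0\ge1$ a sufficiently large universal constant, set
$$\epsilon=\frac1{4T},\qquad R_j=n_j\ln(4T)+\ln N,\qquad \Gamma=C_0\Big(\ln(ed)\sqrt{\ln N}+\sqrt{\ln(ed)}\,\ln(edT)\Big).$$

### 2.1 Algorithm Overview

**The potential.** Fix $j$ and drop it from the notation. For $L\in\mathbb R^{\mathcal X}$ and $x\in\Omega$, define the smoothed convex envelope
$$E_L(x)=\min\Big\{\langle w,L\rangle+\sum_bw_b\ln(Nw_b)\ :\ w\in\Delta_{\mathcal X},\ \phi(w)=x\Big\},$$
and let $w_L(x)$ be the unique minimizer. With $U$ uniform on $\Omega$, put
$$\Phi(L)=-\ln\mathbb E\big[e^{-E_L(U)}\big],\qquad \pi=\mathbb E[w_0(U)].$$
Let $\nu_L$ be the distribution on $\Omega$ with density proportional to $e^{-E_L}$.

**Lemma 1.** *The following hold for every $L\in\mathbb R^{\mathcal X}$.*

*(i) $\nu_L$ is log-concave. The function $\Phi$ is concave and differentiable, with $\nabla\Phi(L)=\mathbb E_{X\sim\nu_L}[w_L(X)]\in\Delta_{\mathcal X}$.*

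*(ii) For affine $F:\mathbb R^n\to\mathbb R$, $\ \Phi(L+F\circ\phi)=\Phi(L)-\ln\mathbb E_{X\sim\nu_L}[e^{-F(X)}]$.*

*(iii) $\Phi(0)\ge0$. For all $q\in\Delta_{\mathcal X}$ and $\delta\in(0,1)$, $\ \Phi(L)\le\langle(1-\delta)q+\delta\pi,L\rangle+n\ln\frac1\delta+\ln N$.*

Losses lie in $\mathcal A_1$, while corrections lie in the larger space $\mathcal A_2$. Corrections are scaled by a small parameter $\eta$, so they tolerate a much larger learning rate. We set
$$\lambda_1=\frac{\eta}{256\Gamma^2},\qquad\lambda_2=\frac1{256\eta\Gamma^2},\qquad \Psi(L)=\max_{Z_1+Z_2=L}\Big\{\frac{\Phi_1(\lambda_1Z_1)}{\lambda_1}+\frac{\Phi_2(\lambda_2Z_2)}{\lambda_2}\Big\}.$$

**Lemma 2.** *The maximum is attained. At any maximizer, $\nabla\Phi_1(\lambda_1Z_1)$ and $\nabla\Phi_2(\lambda_2Z_2)$ equal the same distribution $p$, and $\Psi(L')\le\Psi(L)+\langle p,L'-L\rangle$ for all $L'$.*

**The estimator.** Given such a maximizer, we sample from $\bar p=(1-2\epsilon)p+\epsilon\pi_1+\epsilon\pi_2$. For each $j$ this distribution has the following representation. Take independent $X\sim\nu_{j,\lambda_jZ_j}$ and $U$ uniform on $\Omega_j$, and then draw
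$$B\sim(1-2\epsilon)\,w_{j,\lambda_jZ_j}(X)+\epsilon\,w_{j,0}(U)+\epsilon\,\pi_{3-j}.$$
By Lemma 1(i), $B$ has law $\bar p$. Moreover,
$$\bar X\triangleq\mathbb E[\phi_j(B)\mid X,U]=(1-2\epsilon)X+\epsilon U+\epsilon\phi_j(\pi_{3-j}).$$
Let $\Sigma=\mathrm{Cov}(\bar X)$ and $Y=\Sigma^{-1/2}(\bar X-\mathbb E\bar X)$. Let $y_b=\mathbb E[Y\mid B=b]$, with $y_b=0$ if $\bar p_b=0$. Define $\kappa^{(j)}_b\in\mathcal A_j$ by
$$\kappa^{(j)}_b(v)=\mathbb 1\{\|y_b\|_2\le\Gamma/2\}\,\big\langle y_b,\ \Sigma^{-1/2}(\phi_j(v)-\phi_j(p))\big\rangle. \tag{1}$$

**Lemma 3.** *For $j\in\{1,2\}$:*

*(i) For all $f\in\mathcal A_j$ and $v\in\mathcal X$, $\ \big|\sum_b\bar p_bf(b)\kappa_b^{(j)}(v)-f(v)+\langle p,f\rangle\big|\le\epsilon\|f\|_\infty$.*

*(ii) For all $b\in\mathcal X$ and $|s|\le\frac1{8\Gamma}$, $\ \Phi_j(\lambda_jZ_j+s\kappa_b^{(j)})\ge\Phi_j(\lambda_jZ_j)-\Gamma^2s^2$.*

Part (ii) holds for every action, and not just on average. The cost of an update is therefore proportional to the square of the observed signal, which a correction term can cancel.

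> **Algorithm 1: Envelope-EW**
>
> **Input:** $\eta\in(0,1]$. **Initialize:** $L_0=0$.
>
> For steps $k=1,2,\dots$:
> 1. Receive a prediction $m_k\in\mathbb R^{\mathcal X}$.
> 2. Take the least-norm maximizer $(Z_{k,1},Z_{k,2})$ for $\Psi(L_{k-1}+m_k)$. Form $p_k$, $\bar p_k$ and $\kappa^{(j)}_{k,b}$ as above.
> 3. Draw $b_k\sim\bar p_k$ and receive two real signals $G_k$ and $H_k$.
> 4. Set $L_k=L_{k-1}+m_k+G_k\,\kappa^{(1)}_{k,b_k}+\eta H_k\,\kappa^{(2)}_{k,b_k}$.

Two options for producing the signals are studied below. In Option I a step is one round. In Option II a step covers up to three rounds.

**Computational efficiency.** The algorithm uses integrals over $\Omega_1$ and $\Omega_2$ and an $N$-dimensional concave maximization. We make no claim about its running time.

## 3 Envelope-EW with Option I

We begin with a guarantee that both options use. Define
$$\mathcal C(\eta)=256\,\Gamma^2\Big(\frac{R_1}\eta+\eta R_2\Big)+208 .$$

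**Theorem 4.** *Run Algorithm 1 for $J\le T$ steps. Suppose there are a filtration $(\mathcal F_k)$ and functions $g_k\in\mathcal A_1$, $h_k\in\mathcal A_2$ such that:*

*(i) $L_{k-1},m_k,g_k,h_k$ are $\mathcal F_k$-measurable, and $b_k$ has law $\bar p_k$ given $\mathcal F_k$;*

*(ii) $\mathbb E[G_k\mid\mathcal F_k,b_k]=g_k(b_k)$ and $\mathbb E[H_k\mid\mathcal F_k,b_k]=h_k(b_k)$;*

*(iii) $|G_k|,|H_k|,\|m_k\|_\infty,\|g_k\|_\infty,\|h_k\|_\infty\le32$.*

*Then, with $f_k=m_k+g_k+\eta h_k$, every $u\in\mathcal X$ satisfies*
$$\mathbb E\sum_{k=1}^J\big(f_k(b_k)-f_k(u)\big)\le\mathcal C(\eta)+\frac\eta{256}\,\mathbb E\sum_{k=1}^J(G_k^2+H_k^2).$$

The quantity $R_2$, which can be of order $d^2$, is multiplied by $\eta$ rather than divided by it. This is why the quadratic features affect only an additive term.

Option I plays $a_t=b_t$ and uses the signals $G_t=\ell_t(b_t)-m_t(b_t)$ and $H_t=G_t^2$.

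**Corollary 5.** *Let each $m_t$ be a linear function with values in $[-1,1]$ on $\mathcal X$, available before round $t$. For every $u\in\mathcal X$, Option I guarantees*
$$\mathbb E[\mathrm{Reg}_T(u)]\le\mathcal C(\eta)+\eta\,\mathbb E\sum_{t=1}^T\big(\ell_t(u)-m_t(u)\big)^2 .$$
*This remains true if $\ell_t$ depends on the learner's past actions.*

This is the linear bandit counterpart of Corollary 3 of Wei and Luo (2018). The choice $m_t=\ell_{t-1}$ would give $P_T(u)$, but bandit feedback does not reveal that vector.

## 4 Envelope-EW with Option II

Option II reaches $P_T(u)$ without predicting any loss vector. Action $b_k$ is always played in round $2k-1$. Round $2k$ goes to either $b_k$ or $b_{k+1}$, and $b_k$ is slightly more likely to keep it if its loss was small.

Set $\ell_t=0$ for $t>T$ and $J=\lceil T/2\rceil+1$, so that $2J-1>T$. Rounds after $T$ are only simulated. Write
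$$x_k=\ell_{2k-2}(b_k),\qquad c_k=\ell_{2k-1}(b_k),\qquad z_k=\ell_{2k}(b_k).$$

> **Algorithm 2: Option II**
>
> **Input:** $\eta\in(0,\frac14]$. Start two copies of Algorithm 1 with zero predictions, one for odd $k$ and one for even $k$.
>
> **Initialize:** $c_0=0$ and $\rho_0=\frac12$. Draw $b_1$ from the odd copy and, independently, $\xi_0\sim\mathrm{Ber}(\rho_0)$.
>
> For $k=1,\dots,J$:
> 1. Play $b_k$ in round $2k-1$, observe $c_k$, and set $\rho_k=\frac12-\eta c_k$.
> 2. Draw $b_{k+1}$ from its copy and, independently, $\xi_k\sim\mathrm{Ber}(\rho_k)$.
> 3. In round $2k$, play $b_k$ if $\xi_k=1$ and $b_{k+1}$ otherwise.
> 4. With $I_k^-=\frac{1-\xi_{k-1}}{1-\rho_{k-1}}$ and $I_k^+=\frac{\xi_k}{\rho_k}$, send to the copy that drew $b_k$ the signals
> $$G_k=2(c_k-c_{k-1})+\tfrac12I_k^-(x_k-c_k)+\tfrac12I_k^+(z_k-c_k),$$
> $$H_k=I_k^-\,x_k(x_k-c_k)+\tfrac12I_k^+(z_k-3c_k)(z_k-c_k).$$

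The signals are computable, because $x_k$ is known whenever $I_k^-\ne0$ and $z_k$ is known whenever $I_k^+\neq0$. Using two copies ensures that the law of $b_{k+1}$ does not depend on $\xi_k$.

The signals estimate the values at $b_k$ of the functions
$$g_k=\tfrac12\ell_{2k-2}+\ell_{2k-1}+\tfrac12\ell_{2k}-2c_{k-1}\in\mathcal A_1,$$
$$h_k=\tfrac12(\ell_{2k-2}^2-\ell_{2k}^2)+\tfrac12(\ell_{2k-1}-\ell_{2k-2})^2+(\ell_{2k}-\ell_{2k-1})^2\in\mathcal A_2 .$$
Their size is controlled by
$$S_k=(x_k-c_{k-1})^2+(c_k-x_k)^2+(z_k-c_k)^2 .$$

**Lemma 6.** *With $f_k=g_k+\eta h_k$, Algorithm 2 satisfies, for every $u\in\mathcal X$,*
$$\mathbb E[\mathrm{Reg}_T(u)]=\mathbb E\sum_{k=1}^J\big(f_k(b_k)-f_k(u)\big)+\eta\sum_{k=1}^Jh_k(u)-\frac\eta2\,\mathbb E\sum_{k=1}^JS_k .$$

The first term of $h_k$ is of first order in the increments. We never bound it along the learner's actions. It is passed to Algorithm 1 as part of the loss, so it matters only at the fixed action $u$, where it telescopes.

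**Theorem 7 (main result).** *For $\eta\in(0,\frac14]$, Algorithm 2 guarantees, for every $u\in\mathcal X$,*
$$\mathbb E[\mathrm{Reg}_T(u)]\le2\,\mathcal C(\eta)+\eta\big(P_T(u)+1\big).$$

For $K$ arms one may take $\Gamma=2$ (Appendix B). The bound is then $\mathcal O(K\ln T/\eta+\eta P_T(u))$, so the generality costs no extra logarithm in that case.

In the next statement, $N\ge d$ is no restriction, since we can work in the span of $\mathcal X$.

**Corollary 8.** *Let $\mathcal X\subset\mathbb R^d$ be compact with $d\le N\le\infty$, and let $P\ge0$. Run Algorithm 2 on a suitable finite subset of $\mathcal X$ with $\eta=\frac14\sqrt{d\Lambda/(P+D\Lambda)}$. Then every $u\in\mathcal X$ with $P_T(u)\le P$ satisfies*
$$\mathbb E[\mathrm{Reg}_T(u)]=\tilde{\mathcal O}\big(\sqrt{d\Lambda P}+\Lambda\sqrt{dD}\big).$$

## 5 Lower Bounds

The optimality of the first term follows from known results. Consider $r$ simultaneous $n$-armed problems with only the total loss observed, so that $d=rn$ and $N=n^r$. With total losses scaled to $[0,1]$, Cohen et al. (2017) prove regret $\tilde\Omega(\sqrt{rdT})$ for all sufficiently large $T$. Run their instance for $\lfloor P\rfloor-1$ rounds and use zero losses afterwards, so that every action has $P_T\le P$. As $r\ge\Lambda/\ln d$, the regret is $\tilde\Omega(\sqrt{d\Lambda P})$ for large $P\le T$.

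The second term might seem to be an artifact of the quadratic features. The next theorem shows that it is not.

**Theorem 9.** *There are universal constants $c,d_0>0$ with the following property. For $d\ge d_0$ and $d\le N\le d^2$, there is a set of $N$ actions in $\mathbb R^d$ such that, for every $T\ge N$ and every algorithm, some oblivious loss sequence has a unique best action $u$ with $\ell_t(u)=0$ for all $t$ and*
$$\mathbb E[\mathrm{Reg}_T(u)]\ge c\,\sqrt{dN}/\ln^2d .$$

The construction uses nearly orthogonal actions and noise orthogonal to the best one. Any other action reveals $u$ only through a relative change of about $d^{-1/2}$ in its mean and about $d^{-1}$ in its variance.

**Corollary 10.** *Let $d\ge d_0$, $d\le N\le d^{\mathcal O(1)}$ and $T\ge\max\{P,D\}$. For the worst set of at most $N$ actions in $\mathbb R^d$, the minimax regret over oblivious sequences with a best action satisfying $P_T(u)\le P$ is $\tilde\Theta(\sqrt{dP}+\sqrt{dD})$.*

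In the experts problem with full information, bounds of this type need no knowledge of $P$ (Chen et al., 2021). With bandit feedback they do, because of a trade-off of the kind identified by Lattimore (2015).

**Proposition 11.** *Consider two arms, $\beta\ge1$, and an even $T\ge512\beta^2$. Suppose an algorithm has expected regret at most $\beta$ whenever a best arm has identically zero loss. Then its expected regret is at least $T/(256\beta)$ on some sequence.*

In particular, no single algorithm has regret $\tilde{\mathcal O}(1+\sqrt{P_T(u)})$ against the best of two arms on all sequences. The same holds with $Q_T$ or $V_T$ in place of $P_T$.

## 6 Conclusions and Discussions

Stability of the best action alone suffices for small regret in linear bandits. Up to logarithms, its price is the usual $\sqrt{d\Lambda}$ in the leading term, together with an additive term that can exceed the dimension.

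Three questions remain open:

1. What is the correct additive term for superpolynomially many actions?
2. Can these bounds be attained efficiently on structured action sets?
3. Do they hold with high probability?

## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** (i) The objective defining $E_L(x)$ is continuous and strictly convex in $w$. The feasible set is compact and the constraint is linear in $(w,x)$. Hence the minimizer exists and is unique, and $E_L$ is bounded and convex in $x$. So $\nu_L$ is log-concave.

For fixed $x$, the map $L\mapsto E_L(x)$ is a minimum of affine functions with slopes in $\Delta_{\mathcal X}$. It is therefore concave and $1$-Lipschitz in $\|\cdot\|_\infty$. By Danskin's theorem it is differentiable with gradient $w_L(x)$. Differentiating under the integral gives the formula for $\nabla\Phi$.

For $\theta\in(0,1)$, concavity in $L$ and Hölder's inequality give
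$$\mathbb E\,e^{-E_{\theta L+(1-\theta)L'}(U)}\le\mathbb E\,e^{-\theta E_L(U)-(1-\theta)E_{L'}(U)}\le e^{-\theta\Phi(L)-(1-\theta)\Phi(L')}.$$
So $\Phi$ is concave.

(ii) Every feasible $w$ has $\langle w,F\circ\phi\rangle=F(x)$. Hence $E_{L+F\circ\phi}=E_L+F$, and the claim follows.

(iii) The entropy term lies in $[0,\ln N]$, so $E_0\ge0$ and $\Phi(0)\ge0$. The distribution $(1-\delta)q+\delta w_0(x)$ is feasible at the point $(1-\delta)\phi(q)+\delta x$. Restricting the integral to $(1-\delta)\phi(q)+\delta\Omega\subseteq\Omega$ therefore gives
$$e^{-\Phi(L)}\ge\delta^n\,\mathbb E\,e^{-E_L((1-\delta)\phi(q)+\delta U)}\ge\frac{\delta^n}N\,\mathbb E\,e^{-\langle(1-\delta)q+\delta w_0(U),L\rangle}\ge\frac{\delta^n}Ne^{-\langle(1-\delta)q+\delta\pi,L\rangle}.$$
The last step is Jensen's inequality. ∎

**Proof of Lemma 2.** Apply Lemma 1(iii) with $\delta=\frac14$ and $q$ a point mass at a minimizer of $Z$. This gives
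$$\Phi_j(\lambda_jZ)/\lambda_j\le\tfrac34\min Z+\tfrac14\max Z+\text{const}.$$
So the objective at $(L-Z,Z)$ is at most $\text{const}-\frac12(\max Z-\min Z)$, where the constant does not depend on $Z$. By Lemma 1(ii), adding a constant to $Z$ leaves the objective unchanged. We may therefore restrict $Z$ to a compact set, and the maximum is attained.

At a maximizer the derivative in $Z$ vanishes, so the two gradients agree. For any $Z_1'+Z_2'=L'$, concavity gives
$$\Phi_j(\lambda_jZ_j')/\lambda_j\le\Phi_j(\lambda_jZ_j)/\lambda_j+\langle p,Z_j'-Z_j\rangle.$$
Summing over $j$ and maximizing over $(Z_1',Z_2')$ proves the last claim. ∎

## Appendix B. Proof of Lemma 3

Sums of independent log-concave vectors, and their affine images, are log-concave. We also use four published facts. In them, $Y$ is a log-concave vector in $\mathbb R^n$ with mean zero and identity covariance, and $C$ is a universal constant.

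- **(F1)** If $n=1$, then $\Pr(|Y|>t)\le e^{1-t}$ for $t\ge0$ (Lovász and Vempala, 2007, Section 5).
- **(F2)** If $Y$ is uniform on a convex body, then $\|Y\|_2\le n+1$ (Kannan et al., 1995, Theorem 4.1).
- **(F3)** For $1$-Lipschitz $F$ and $t\ge0$, $\ \Pr(F(Y)\ge\mathbb EF(Y)+t)\le3\exp\big(-t/(C\sqrt{\ln(en)})\big)$. This combines the $\mathcal O(\ln(en))$ bound on the Poincaré constant (Klartag, 2023, Theorem 1.2) with the concentration implied by a Poincaré inequality (Gromov and Milman, 1983).
- **(F4)** For every norm, $\mathbb E\|Y\|\le C\ln(en)\,\mathbb E\|\zeta\|$, where $\zeta$ is standard Gaussian. This is Theorem 1 of Eldan and Lehec (2014), whose parameter $\tau_n$ is $\mathcal O(\sqrt{\ln(en)})$ by Theorem 1.2 and Eq. (3.14) of Klartag (2023). It extends to seminorms by adding $\delta\|\cdot\|_2$ and letting $\delta\to0$.

The dimension-free Poincaré bound presented by Bizeul et al. (2026) would save a factor $\sqrt{\ln(ed)}$ in $\Gamma$. We do not need it.

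Fix $j$ and drop it from the notation. The vector $Y$ of Section 2.1 is log-concave with mean zero and identity covariance, and
$$\Sigma=(1-2\epsilon)^2\,\mathrm{Cov}(X)+\epsilon^2\,\mathrm{Cov}(U). \tag{2}$$

**Step 1: truncation is rare.** Let
$$M=\max_{b:\,y_b\ne0}\frac{|\langle y_b,Y\rangle|}{\|y_b\|_2}.$$
This is a $1$-Lipschitz seminorm of $Y$. By (F4), the Gaussian maximal inequality and $n\le2d^2$,
$$\mathbb EM\le C\ln(en)\sqrt{2\ln(2N)}\le\Gamma/8$$
when $C_0$ is large enough. For $y_b\ne0$,
$$\|y_b\|_2=\mathbb E\Big[\frac{\langle y_b,Y\rangle}{\|y_b\|_2}\,\Big|\,B=b\Big]\le\mathbb E[M\mid B=b].$$
Now use $t\,\mathbb 1\{t>\Gamma/2\}\le2(t-\Gamma/4)_+$, then the conditional Jensen inequality, and then (F3):
$$\mathbb E\big[\|y_B\|_2\mathbb 1\{\|y_B\|_2>\Gamma/2\}\big]\le2\,\mathbb E(M-\Gamma/4)_+\le6C\sqrt{\ln(en)}\,\exp\Big(\frac{-\Gamma}{8C\sqrt{\ln(en)}}\Big)\le\frac{\epsilon^2}{2(n+1)}. \tag{3}$$
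The last inequality holds for large $C_0$, because $\Gamma\ge C_0\sqrt{\ln(ed)}\ln(edT)$.

**Step 2: proof of (i).** Write $f=f_0+\langle\theta,\phi\rangle$. Conditioning first on $B$ and then on $(X,U)$ gives
$$\mathbb E[f(B)y_B]=\mathbb E[f(B)Y]=\mathbb E[(f_0+\langle\theta,\bar X\rangle)Y]=\Sigma^{1/2}\theta .$$
Without the indicator in (1), the sum in (i) would therefore equal
$$\langle\theta,\phi(v)-\phi(p)\rangle=f(v)-\langle p,f\rangle.$$
By (2) and (F2), $\|\Sigma^{-1/2}(\phi(v)-\phi(p))\|_2\le2(n+1)/\epsilon$. Together with (3), this shows that the indicator changes the sum by at most $\epsilon\|f\|_\infty$.

**Step 3: proof of (ii).** Assume $\kappa_b\ne0$, as otherwise there is nothing to prove. Let $W=\langle y_b,\Sigma^{-1/2}(X-\phi(p))\rangle$. Lemma 1(i) gives $\mathbb EX=\phi(p)$, so $W$ is centered and log-concave. By (2), its standard deviation $\sigma$ satisfies $\sigma\le2\|y_b\|_2\le\Gamma$.

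Integrating (F1) gives $\mathbb E|W|^i\le e\,i!\,\sigma^i$. Since $|s|\sigma\le\frac18$,
$$\mathbb Ee^{-sW}\le1+\frac{s^2\sigma^2}2+e\sum_{i\ge3}|s\sigma|^i\le1+s^2\sigma^2\Big(\frac12+\frac e7\Big)\le e^{\Gamma^2s^2}.$$
Lemma 1(ii) now gives the claim. ∎

**The case of $K$ arms.** Here the indicator of each action belongs to $\mathcal A_j$. So $W_b=\Pr(B=b\mid X,U)$ is a nonnegative affine function of $\bar X$. A nonnegative log-concave variable has standard deviation at most its mean (Karlin et al., 1961). Hence $\|y_b\|_2=\|\mathbb E[YW_b]\|_2/\mathbb EW_b\le1$. With $\Gamma=2$ the left side of (3) is zero, and the rest of the analysis uses only $\Gamma\ge1$.

## Appendix C. Proofs of Theorem 4 and Corollary 5

**Proof of Theorem 4.** The pair
$$\big(Z_{k,1}+G_k\kappa^{(1)}_{k,b_k},\ \ Z_{k,2}+\eta H_k\kappa^{(2)}_{k,b_k}\big)$$
sums to $L_k$. Both $|\lambda_1G_k|$ and $|\lambda_2\eta H_k|$ are at most $\frac{32}{256\Gamma^2}\le\frac1{8\Gamma}$. Lemma 3(ii) and then Lemma 2 give
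$$\begin{aligned}\Psi(L_k)&\ge\Psi(L_{k-1}+m_k)-\Gamma^2\lambda_1G_k^2-\Gamma^2\lambda_2\eta^2H_k^2\\&\ge\Psi(L_{k-1})+\langle p_k,m_k\rangle-\frac\eta{256}(G_k^2+H_k^2).\end{aligned} \tag{4}$$

Let $\bar u=(1-2\epsilon)\mathbf e_u+\epsilon\pi_1+\epsilon\pi_2$, where $\mathbf e_u$ is the point mass at $u$. For each $j$, it has the form $(1-\epsilon)q+\epsilon\pi_j$ with $q\in\Delta_{\mathcal X}$. So Lemma 1(iii) gives
$$\Psi(0)\ge0,\qquad\Psi(L_J)\le\langle\bar u,L_J\rangle+\frac{R_1}{\lambda_1}+\frac{R_2}{\lambda_2}. \tag{5}$$
The three assumptions and Lemma 3(i) give
$$\mathbb E[\langle\bar u,L_k-L_{k-1}\rangle\mid\mathcal F_k]\le\langle\bar u,m_k\rangle+\langle\bar u-p_k,g_k+\eta h_k\rangle+64\epsilon. \tag{6}$$
Sum (4) over $k$, apply (5), and take expectations using (6). The result is
$$\mathbb E\sum_k\langle p_k-\bar u,f_k\rangle\le\frac{R_1}{\lambda_1}+\frac{R_2}{\lambda_2}+\frac\eta{256}\mathbb E\sum_k(G_k^2+H_k^2)+64\epsilon T .$$

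Finally, $\|\bar p_k-p_k\|_1\le4\epsilon$, $\|\bar u-\mathbf e_u\|_1\le4\epsilon$ and $\|f_k\|_\infty\le96$. Replacing $p_k-\bar u$ by $\bar p_k-\mathbf e_u$ thus costs at most $768\epsilon T$. The theorem follows because $832\epsilon T=208$ and $\mathbb E\langle\bar p_k,f_k\rangle=\mathbb Ef_k(b_k)$. ∎

**Proof of Corollary 5.** Let $\mathcal F_t$ be generated by the history before round $t$ together with $\ell_t$ and $m_t$. Theorem 4 applies with $g_t=\ell_t-m_t$ and $h_t=g_t^2$. Since $|G_t|\le2$, we have $G_t^2+H_t^2\le5h_t(b_t)$. Hence
$$\mathbb E[\mathrm{Reg}_T(u)]\le\mathcal C(\eta)+\eta\,\mathbb E\sum_th_t(u)-\eta\Big(1-\frac5{256}\Big)\mathbb E\sum_th_t(b_t).$$
The last term can be dropped because $h_t\ge0$. ∎

## Appendix D. Proofs of Lemma 6, Theorem 7 and Corollary 8

Let $\mathcal F_k=\sigma(b_1,\dots,b_{k-1},\xi_0,\dots,\xi_{k-2})$. This is all the randomness drawn before the pair $(b_k,\xi_{k-1})$.

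The adversary is oblivious, so $x_k,c_k,z_k,\rho_k$ are functions of $b_k$ alone. In particular $c_{k-1}$ and $\rho_{k-1}$ are $\mathcal F_k$-measurable. Given $\mathcal F_k$, the draws $b_k$ and $\xi_{k-1}$ are independent. Therefore
$$\mathbb E[\xi_{k-1}\mid\mathcal F_k,b_k]=\rho_{k-1},\qquad\mathbb E[\xi_k\mid\mathcal F_k,b_k]=\rho_k. \tag{7}$$

**Proof of Lemma 6.** Since $\ell_0=\ell_{2J}=0$, the learner's total loss is $\sum_{k=1}^J\big((1-\xi_{k-1})x_k+c_k+\xi_kz_k\big)$. By (7), its expectation is
$$\mathbb E\sum_k\Big(\tfrac12x_k+c_k+\tfrac12z_k+\eta(c_{k-1}x_k-c_kz_k)\Big).$$
The comparator's total loss is $\sum_k(\frac12\ell_{2k-2}+\ell_{2k-1}+\frac12\ell_{2k})(u)$. Subtracting gives
$$\mathbb E[\mathrm{Reg}_T(u)]=\mathbb E\sum_k\big(g_k(b_k)-g_k(u)\big)+\eta\,\mathbb E\sum_k(c_{k-1}x_k-c_kz_k).$$
Expanding the squares verifies that
$$c_{k-1}x_k-c_kz_k=h_k(b_k)-\tfrac12S_k+\tfrac12(c_{k-1}^2-c_k^2).$$
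The last term sums to zero because $c_0=c_J=0$. Adding and subtracting $\eta\sum_kh_k(u)$ completes the proof. ∎

**Proof of Theorem 7.** We check the assumptions of Theorem 4 for each copy, using the $\sigma$-fields $\mathcal F_k$ of its parity. Each copy makes at most $J\le T$ steps.

*Assumption (i).* The signals $G_{k-2},H_{k-2}$ depend only on $b_{k-3},b_{k-2},\xi_{k-3},\xi_{k-2}$. So the state of the copy that draws $b_k$ is $\mathcal F_k$-measurable, as are $g_k$ and $h_k$.

*Assumption (ii).* By (7), both $I_k^-$ and $I_k^+$ have conditional mean $1$. This gives the claim for $G_k$. For $H_k$, use the identity
$$x(x-c)+\tfrac12(z-3c)(z-c)=\tfrac12(x^2-z^2)+\tfrac12(c-x)^2+(z-c)^2 .$$

*Assumption (iii).* Since $\rho_k\in[\frac14,\frac34]$, we have $I_k^\pm\le4$. Hence $|G_k|\le12$ and $|H_k|\le24$. Also $\|g_k\|_\infty\le4$ and $\|h_k\|_\infty\le7$.

The bound $I_k^\pm\le4$ also gives
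$$|G_k|\le2|x_k-c_{k-1}|+4|c_k-x_k|+2|z_k-c_k|,\qquad|H_k|\le4|c_k-x_k|+8|z_k-c_k|.$$
By Cauchy–Schwarz, $G_k^2+H_k^2\le(24+80)S_k$. Add the guarantees of the two copies and apply Lemma 6:
$$\mathbb E[\mathrm{Reg}_T(u)]\le2\,\mathcal C(\eta)+\eta\sum_kh_k(u)+\eta\Big(\frac{104}{256}-\frac12\Big)\mathbb E\sum_kS_k .$$
The last term is nonpositive. The terms $\ell_{2k-2}(u)^2-\ell_{2k}(u)^2$ sum to zero, so
$$\sum_kh_k(u)\le\sum_{t=1}^{2J}(\ell_t(u)-\ell_{t-1}(u))^2=P_T(u)+\ell_T(u)^2\le P_T(u)+1.\qquad∎$$

**Proof of Corollary 8.** If $N\le(3T)^d$, use $\mathcal X$ itself. Otherwise, equip the span of $\mathcal X$ with the norm
$$\|z\|=\sup\{\langle\ell,z\rangle:\ |\langle\ell,b\rangle|\le1\text{ for all }b\in\mathcal X\},$$
whose unit ball contains $\mathcal X$. Use a maximal $\frac1T$-separated subset of $\mathcal X$, adding a second point if it has only one. By comparing volumes, it has at most $(3T)^d$ elements.

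Each $u\in\mathcal X$ has a point $u'$ in this subset with $|\ell_t(u)-\ell_t(u')|\le1/T$ for all $t$. Thus $\mathrm{Reg}_T(u)\le\mathrm{Reg}_T(u')+1$ and $P_T(u')\le2P_T(u)+8/T$.

In both cases the logarithm of the number of actions used is at most $\Lambda\ln(3T)$. Since $\ln2\le\Lambda\le d\le D$, we have $\Gamma^2=\tilde{\mathcal O}(\Lambda)$, $R_1=\tilde{\mathcal O}(d)$, $R_2=\tilde{\mathcal O}(D)$ and $\eta\le\frac14$. Theorem 7 bounds the regret by
$$\tilde{\mathcal O}\big(d\Lambda/\eta+\eta(P+D\Lambda)\big),$$
and substituting $\eta$ gives the claim. ∎

## Appendix E. Proofs for Section 5

**Proof of Theorem 9.** *The actions.* Let $\mu^2=8\ln d/(d-1)$, so that $\mu\le\frac12$ for large $d$. By Hoeffding's inequality, two independent uniform vectors in $\{\pm(d-1)^{-1/2}\}^{d-1}$ have inner product exceeding $\mu$ in absolute value with probability at most $2d^{-4}$. There are fewer than $d^4/2$ pairs. So there exist unit vectors $v_1,\dots,v_N$ such that $r_{ij}=\langle v_i,v_j\rangle$ satisfies $|r_{ij}|\le\mu$ for $i\ne j$. Action $i$ is $(1,v_i)\in\mathbb R^d$.

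*The losses.* Set
$$S=\min\{N,\mu^{-4}\},\qquad T_0=\lfloor S/100\rfloor,\qquad\sigma=\frac1{8\sqrt{\ln d}},\qquad\gamma=\frac{\sigma}{\mu\sqrt S}.$$
Since $\mu^2S\ge1$, we have $\gamma\le\sigma\le\frac18$. For an index $u$ and independent standard Gaussian vectors $\zeta_t$, define
$$\ell_t=\begin{cases}\big(\gamma,\ -\gamma v_u+\sigma(I-v_uv_u^\top)\zeta_t\big),&t\le T_0,\\[2pt] \tfrac12(1,-v_u),&t>T_0.\end{cases}$$
Action $u$ always has loss zero. For $t\le T_0$, the loss of action $i\ne u$ has law $\mathcal N(\gamma(1-r_{iu}),\sigma^2(1-r_{iu}^2))$. Afterwards it lies in $[\frac14,\frac34]$. For now, extend the algorithm arbitrarily to feedback outside $[-1,1]$.

*The best action is hard to find.* Let $\mathbb P_0$ be the law of the first $T_0$ rounds when all feedback is i.i.d. $\mathcal N(\gamma,\sigma^2)$. Choose an index $u$ that is played with $\mathbb P_0$-probability at most $T_0/N\le0.01$.

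Let $\mathbb P_u'$ be the law of these rounds under the losses above, except that playing $u$ returns an independent $\mathcal N(\gamma,\sigma^2)$ sample. The probability of never playing $u$ is the same under $\mathbb P_u'$ as under the true losses. By the chain rule and the inequality $-x-\ln(1-x)\le x^2$ on $[0,\frac12]$,
$$\mathrm{KL}(\mathbb P_u'\,\|\,\mathbb P_0)\le\frac{T_0}2\max_{|r|\le\mu}\Big(\frac{\gamma^2r^2}{\sigma^2}-r^2-\ln(1-r^2)\Big)\le\frac{T_0}2\Big(\frac1S+\mu^4\Big)\le0.01 .$$
By Pinsker's inequality, $u$ is not played in the first $T_0$ rounds with probability at least $0.9$. Every other action has mean loss at least $\gamma/2$. So $R=\sum_{t\le T_0}\ell_t(a_t)$ satisfies $\mathbb ER\ge0.45\,\gamma T_0$.

*Bounded losses.* Let $\mathcal G$ be the event that all losses of all actions lie in $[-1,1]$. For $t\le T_0$ the means lie in $[0,\frac12]$, so
$$\Pr(\mathcal G^c)\le2NT_0\,e^{-1/(8\sigma^2)}\le2d^{-4}.$$
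Also $\mathbb ER^2\le T_0^2$. By Cauchy–Schwarz, $|\mathbb E[R\mathbb 1_{\mathcal G^c}]|\le\sqrt2\,T_0/d^2\le1$. Hence $\mathbb E[R\mathbb 1_{\mathcal G}]\ge0.45\,\gamma T_0-1$. Since $S=\Omega(N/\ln^2d)$,
$$\gamma T_0=\Omega(\sigma\sqrt S/\mu)=\Omega(\sqrt{dN}/\ln^2d).$$
For large $d$, some fixed loss sequence in $\mathcal G$ therefore makes the expectation of $R$, over the algorithm's randomness alone, at least of this order.

On that sequence, later rounds add nonnegative regret. Every action other than $u$ has total loss at least $-T_0+(T-T_0)/4>0$, so $u$ is the unique best action. ∎

**Proof of Corollary 10.** The upper bound is Corollary 8 with $\Lambda=\mathcal O(\ln d)$. Theorem 9 with $D$ actions gives the lower bound $\tilde\Omega(\sqrt{dD})$, which suffices when $P\le2d$.

For $P>2d$, use the $\Omega(\sqrt{dn})$ lower bound for $d$ arms, $n\ge d$ rounds and losses in $[0,1]$ (Auer et al., 2002, Theorem 5.1). Take $n=\lfloor P\rfloor-1$ and zero losses afterwards. Every arm then has $P_T\le P$, and the regret is $\Omega(\sqrt{dP})$. ∎

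**Proof of Proposition 11.** Let $n=T/2$ and $\gamma=1/(64\beta)$. Arm 1 always has loss zero. Under $\mathbb P_\pm$, arm 2 has i.i.d. losses in $\{-1,1\}$ with mean $\pm\gamma$ for $n$ rounds, and constant loss $\pm1$ afterwards. Let $M$ be the number of pulls of arm 2 in the first $n$ rounds.

Under $\mathbb P_+$, arm 1 is always a best arm. So $\gamma\,\mathbb E_+M\le\beta$, which gives $\mathbb E_+M\le64\beta^2\le n/4$. The KL divergence between the laws of the first $n$ rounds of interaction is
$$\mathbb E_+[M]\,\gamma\ln\frac{1+\gamma}{1-\gamma}\le3\gamma\beta=\frac3{64}.$$
By Pinsker's inequality their total variation distance is below $\frac14$, so $\mathbb E_-M\le n/2$. Under $\mathbb P_-$, the expected regret against arm 2 is therefore at least $\gamma n/2=T/(256\beta)$. Some fixed sequence attains at least this average. ∎
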